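# An Envelope Proof of Convergence for Unsupervised Environment Design

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We prove the best-iterate convergence theorem of Monette et al. (2025) from a single one-step inequality for an envelope of the objective.

   **Context:** The original proof invokes Lin et al. (2025), who show that the best response is Lipschitz, deduce that the worst-case objective is smooth, and solve a recursion for the tracking error. Our proof has none of these three steps.

2. We obtain the theorem with its original parameters $\ell$ and $\sigma$, and with explicit numerical constants.

   **Context:** The original proof needs the objective to be jointly $\ell$-smooth, which can fail when there are many levels. Ours does not use this property.

## Abstract

Unsupervised environment design (UED) trains an agent against an adversary that chooses its levels. Monette et al. (2025) showed that, with an entropy-regularised adversary, simultaneous stochastic gradient updates reach an approximately stationary policy. We give a short, self-contained proof. We add to the objective a small multiple of the squared distance to the adversary's current strategy, and only then maximise. The resulting envelope decreases at every step, up to sampling noise, and summing the decreases proves the theorem.

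## 1 Introduction

In zero-sum UED, a policy with parameters $x$ is judged by its worst-case objective $\Phi(x)=\max_y f(x,y)$, where $y$ is a distribution over levels. The agent, however, trains against the adversary's current strategy rather than the best response $y^*(x)$. The usual analysis therefore estimates how fast $y^*(x)$ moves and how closely the adversary follows it.

We avoid both estimates by using the potential

$$
W(x,y)=\max_{u\in\mathcal Y}\Big\{f(x,u)+\frac{\alpha}{4}\|u-y\|^2\Big\},\tag{1}
$$

where $\mathcal Y$ is the adversary's feasible set and $\alpha$ is the entropy temperature. For a fixed $u$, the agent's update changes only the first summand and the adversary's update changes only the second. The agent pays a multiple of the squared distance from $u$ to $y$ for training against $y$ instead of $u$. Strong concavity lets the adversary's step recover the same amount. This cancellation holds for every $u$, so we never need to know where the maximiser moves.

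## 2 Background

A UED problem (Dennis et al., 2020) has levels $\lambda_1,\dots,\lambda_N$, each a partially observable Markov decision process. The agent plays a policy $\pi_x$ with $x\in\mathbb R^m$. At step $h$ of an episode, it takes action $a^h$ with probability $\pi_x(a^h\mid o^h)$ and receives reward $r^h$. Here $o^h$ is the observation, or the observable history if the policy has memory.

With discount $\gamma$, let $R^h=\sum_{k\ge h}\gamma^k r^k$ be the return from step $h$ onwards. Let $R=R^0$, and let $J_i(x)$ be the expectation of $R$ on level $\lambda_i$. A zero-sum *score* has the form $s_i(x)=c_i-J_i(x)$ for constants $c_i$. Taking $c_i=0$ gives negative return, and taking $c_i$ to be the optimal return gives regret.

## 3 Related Work

Monette et al. (2025) derive their theorem from the analysis of two-timescale gradient descent-ascent by Lin et al. (2020; 2025). That analysis proves that $y^*$ is Lipschitz and $\Phi$ is smooth, and then bounds $\|y^t-y^*(x^t)\|^2$ recursively. Boţ and Böhm (2023) and Tapia-Riera et al. (2026) control the same tracking error for related algorithms.

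The closest predecessor of (1) is the potential $\Phi(x)+c\|y-y^*(x)\|^2$ of Z. Chen et al. (2021) and T. Chen et al. (2021). It saves unrolling the tracking recursion, but still needs that recursion and both regularity lemmas. Moving the squared distance inside the maximum removes all three.

A second family of proofs uses $\Phi+c(\Phi-f)$, for alternating updates (Yang et al., 2022; Li et al., 2026). These proofs still need a descent estimate for $\Phi$ itself. They also pay the initial gap $\Phi(x^0)-f(x^0,y^0)$, which here can be much larger than the $O(\alpha)$ that the theorem requires.

The use of an envelope as a potential follows Davis and Drusvyatskiy (2019), who take the Moreau envelope in the minimising variable. Ours is taken in the maximising variable, and rewards distance instead of penalising it. We are not aware of an earlier use of (1) for this algorithm.

The other ingredients are standard. We use the projected-gradient inequality for an arbitrary comparator (Chen and Teboulle, 1993), and absorb noise into the squared step length as in Lan (2012). Appendix A uses likelihood-ratio derivatives (Williams, 1992; Shen et al., 2019) and the orthogonality of their terms (as in Yuan et al., 2022).

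## 4 Method

The objective and algorithm are those of Monette et al. (2025).

### 4.1 Core Optimisation Problem

Fix $\alpha>0$ and $0<\xi\le 1/N$. Let $\mathcal Y=\{y\in\mathbb R^N:\sum_i y_i=1,\ y_i\ge\xi\}$ and $\mathcal H(y)=-\sum_i y_i\log y_i$. We seek a stationary point of

$$
\Phi(x)=\max_{y\in\mathcal Y}f(x,y),\qquad f(x,y)=\sum_i y_i\,s_i(x)+\alpha\mathcal H(y).
$$

### 4.2 Method for Optimisation

Starting from $x^0$ and the uniform distribution $y^0$, the players update simultaneously:

$$
x^{t+1}=x^t-\eta_x\hat F(x^t,y^t),\qquad 
y^{t+1}=\mathcal P_{\mathcal Y}\big(y^t+\eta_y\hat G(x^t,y^t)\big).\tag{2}
$$

Here $\mathcal P_{\mathcal Y}$ is Euclidean projection. The vectors $\hat F$ and $\hat G$ estimate $F=\nabla_x f$ and $G=\nabla_y f$ from fresh episodes.

## 5 Convergence Results

### 5.1 Preliminaries and Assumptions

**Assumption 1.** Episodes have at most $T$ steps, and $|R^h|\le R_*$ for every level, episode and step $h$.

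**Assumption 2.** Each map $x\mapsto\pi_x(a\mid o)$ is bounded below by $\zeta>0$, is $L$-Lipschitz, and has a $K$-Lipschitz gradient.

These are the assumptions of Monette et al. (2025), in the form in which their proof uses them.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, so that $\|\cdot\|\le\|\cdot\|_1$. The parameters of their theorem are $\Delta=\Phi(x^0)-\inf\Phi$ and

$$
\ell=\frac{TR_*}{\zeta}\Big(TL^2+K+\frac{L^2}{\zeta}+2TL\Big)+\frac{\alpha}{\xi},
\qquad 
\sigma^2=4R_*^2\Big(N+\frac{T^2L^2}{\zeta^2}\Big).
$$

Note that $\alpha\le\ell$.

**Gradient Estimators.** At batch size one, $\hat F$ draws $N$ levels independently from $y$, plays one episode on each, and averages

$$
-\sum_h \Psi^h\,\nabla_x\log\pi_x(a^h\mid o^h).\tag{3}
$$

The weight $\Psi^h$ is the return $R^h$, the action value $Q^h=\mathbb E[R^h\mid\text{past},a^h]$, or the advantage $Q^h-\mathbb E[R^h\mid\text{past}]$. Here "past" means everything that precedes $a^h$.

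The adversary uses $\hat G=\hat s+\alpha\nabla\mathcal H(y)$, where $\hat s_i$ is $c_i$ minus the return of one episode on $\lambda_i$.

At batch size $M$, each estimator averages $M$ independent copies, with the levels redrawn for each copy (see Section 6). The two estimators may be correlated with each other.

**Danskin's Theorem.** We quote one classical fact (Danskin, 1967). If $\mathcal Y$ is compact, $f$ and $\nabla_x f$ are continuous, and $f(x,\cdot)$ has a unique maximiser $y^*(x)$ for each $x$, then $\Phi$ is differentiable and $\nabla\Phi(x)=\nabla_x f(x,y^*(x))$.

### 5.2 Convergence Guarantees

**Proposition 1.** *Under Assumptions 1 and 2, $f$ is bounded and continuously differentiable. For all $x,x'\in\mathbb R^m$ and $u,y\in\mathcal Y$:*

- **(a)** $f(x',u)\le f(x,u)+\langle\nabla_x f(x,u),x'-x\rangle+\ell\|x'-x\|^2$;
- **(b)** $\|\nabla_x f(x,u)-\nabla_x f(x,y)\|\le\ell\|u-y\|_1$;
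- **(c)** $\frac\alpha2\|u-y\|_1^2\le f(x,y)+\langle\nabla_y f(x,y),u-y\rangle-f(x,u)\le\frac\ell2\|u-y\|^2$;
- **(d)** *$\hat F$ and $\hat G$ are unbiased, and* $\mathbb E\|\hat F-F\|^2+\mathbb E\|\hat G-G\|^2\le\sigma^2/M$.

*Proof.* Appendix A gives the direct calculation. ∎

**Proposition 2 (Envelope Descent).** *Let $0<\eta_y\le 1/(4\ell)$ and $0<\eta_x\le\alpha^2\eta_y/(8\ell^2)$. If one step of (2) takes $(x,y)$ to $(x^+,y^+)$, then*

$$
\mathbb E\,W(x^+,y^+)\le W(x,y)-\frac{\eta_x}{3}\|\nabla\Phi(x)\|^2+\frac{\eta_x}{2}\,\mathbb E\|\hat F-F\|^2+\alpha\eta_y^2\,\mathbb E\|\hat G-G\|^2 .
$$

*Proof.* Put $\delta=y^+-y$, $e=\hat G-G$ and $\theta=\alpha\eta_y/2$. The conditions on the learning rates give $\theta\le\frac12$, $\ell\eta_x\le\frac14$ and $\eta_x\ell^2\le\theta\alpha/4$.

Let $\psi(u)=f(x,u)+\frac\alpha4\|u-y\|^2$, with maximum $W=W(x,y)$, and define $\psi^+$ in the same way from $(x^+,y^+)$. Let $y^*$ maximise $f(x,\cdot)$ and let $w$ maximise $\psi$. By (c) and first-order optimality, every $v\in\mathcal Y$ satisfies

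$$
f(x,v)\le\Phi(x)-\frac\alpha2\|v-y^*\|_1^2,\qquad \psi(v)\le W-\frac\alpha4\|v-w\|^2.\tag{4}
$$

Now fix any outcome of the sampling and any $u\in\mathcal Y$.

**(i) The agent's step.** Apply (a) and (b), and then $ab\le a^2+b^2/4$:

$$
\begin{aligned}
f(x^+,u)-f(x,u)&\le-\eta_x\langle F,\hat F\rangle+\eta_x\ell\|u-y\|_1\|\hat F\|+\frac{\eta_x}{4}\|\hat F\|^2\\
&\le\frac{\eta_x}{2}\big(\|\hat F-F\|^2-\|F\|^2\big)+\frac{\theta\alpha}{4}\|u-y\|_1^2 .
\end{aligned}\tag{5}
$$

**(ii) The adversary's step.** The projection satisfies $\langle\delta,y^+-u\rangle\le\eta_y\langle\hat G,y^+-u\rangle$. Expanding the square gives

$$
\frac\alpha4\big(\|u-y^+\|^2-\|u-y\|^2\big)\le\theta\Big(\langle G,y^+-u\rangle+\langle e,y^+-u\rangle-\frac{\|\delta\|^2}{2\eta_y}\Big).\tag{6}
$$

For the first inner product,

$$
\begin{aligned}
\langle G,y^+-u\rangle&\le f(x,y^+)-f(x,u)-\frac\alpha2\|u-y\|_1^2+\frac\ell2\|\delta\|^2\\
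&\le W-\psi(u)-\frac\alpha2\|y^+-y^*\|_1^2-\frac\alpha4\|u-y\|_1^2+\frac\ell2\|\delta\|^2\\
&\le W-\psi(u)-\frac\alpha4\|y-y^*\|_1^2-\frac\alpha4\|u-y\|_1^2+\ell\|\delta\|^2 .
\end{aligned}\tag{7}
$$

The first line is (c), applied at $y^+$ and at $u$. The second uses (4) and $\Phi(x)\le W$. The third uses $\|y-y^*\|_1^2\le2\|y^+-y^*\|_1^2+2\|\delta\|_1^2$, together with $\alpha\|\delta\|_1^2\le\ell\|\delta\|^2$ from (c).

For the second inner product, write $y^+-u=(y-w)+\delta+(w-u)$ and apply Young's inequality:

$$
\langle e,y^+-u\rangle\le\langle e,y-w\rangle+2\eta_y\|e\|^2+\frac{\|\delta\|^2+\|u-w\|^2}{4\eta_y}.\tag{8}
$$

**(iii) The sum.** Insert (7) and (8) into (6), and add (5). The terms in $\|u-y\|_1^2$ cancel. The terms in $\|\delta\|^2$ have total coefficient $\theta(\ell-\frac1{4\eta_y})\le0$. By (4), the remaining terms that involve $u$ satisfy

$$
\theta\big(W-\psi(u)\big)+\frac\alpha8\|u-w\|^2\le W-\psi(u).
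$$

The left-hand sides of (5) and (6) add up to $\psi^+(u)-\psi(u)$, so

$$
\psi^+(u)\le W-\eta_x\Big(\frac12\|F\|^2+\ell^2\|y-y^*\|_1^2\Big)+\theta\langle e,y-w\rangle+\frac{\eta_x}{2}\|\hat F-F\|^2+\alpha\eta_y^2\|e\|^2 .
$$

The right-hand side does not contain $u$, so it bounds $W(x^+,y^+)$. By Danskin's theorem and (b), the bracket is at least

$$
\tfrac12\|F\|^2+\|\nabla\Phi(x)-F\|^2\ge\tfrac13\|\nabla\Phi(x)\|^2 .
$$

Finally, $w$ depends only on $(x,y)$, so $\mathbb E\langle e,y-w\rangle=0$. Taking expectations gives the claim. ∎

**Theorem 5.1 (Best-Iterate Convergence).** *Suppose that Assumptions 1 and 2 hold, and let $\epsilon>0$. Run (2) with*

$$
\eta_x=\frac{\alpha^2}{32\ell^3},\qquad \eta_y=\frac1{4\ell},\qquad M=\max\Big\{1,\Big\lceil\frac{12\sigma^2\ell}{\alpha\epsilon^2}\Big\rceil\Big\}
$$

*for*

$$
n=\Big\lfloor\frac{192\,\Delta\ell^3}{\alpha^2\epsilon^2}+\frac{96\,\ell^3}{\alpha\epsilon^2}\Big\rfloor
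$$

*iterations. Let $x^*$ be the iterate among $x^0,\dots,x^n$ with the smallest $\|\nabla\Phi\|$, or one drawn uniformly from them. Then $\mathbb E\|\nabla\Phi(x^*)\|^2<\epsilon^2$, and hence*

$$
\mathbb E\,\Big\|\nabla_x\max_{y\in\mathcal Y}f(x^*,y)\Big\|<\epsilon .
$$

*Proof.* The squared diameter of $\mathcal Y$ is at most $2$, so $\Phi(x)\le W(x,y)\le\Phi(x)+\alpha/2$. Apply Proposition 2 conditionally at each $t=0,\dots,n$, take expectations and sum. Since $3\alpha\eta_y^2/\eta_x=6\ell/\alpha\ge\frac32$, part (d) gives

$$
\frac1{n+1}\sum_{t=0}^{n}\mathbb E\|\nabla\Phi(x^t)\|^2\le\frac{96\,\ell^3(\Delta+\alpha/2)}{\alpha^2(n+1)}+\frac{6\ell\sigma^2}{\alpha M}<\epsilon^2.\tag{9}
$$

The left-hand side is at least $\mathbb E\|\nabla\Phi(x^*)\|^2$. ∎

The learning rates and batch size have the orders stated by Monette et al. (2025). Stationarity holds in expectation, as in the result of Lin et al. (2025) that they invoke. In the usual range $\epsilon\le1$, our $n$ is within their bound $O\big(\Delta\ell^3/(\alpha^2\epsilon^2)+2\ell^3/(\alpha\epsilon^4)\big)$.

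The argument also recovers the general rate of Lin et al. (2025). Let $f$ be any $\ell$-smooth function that is $\alpha$-strongly concave in $y$ on a compact convex set of diameter $D$. Then (a)–(c) hold with $\|\cdot\|$ in place of $\|\cdot\|_1$. For estimators satisfying (d), the same proof gives the first inequality of (9) with $\alpha D^2/4$ in place of $\alpha/2$.

## 6 Practical Considerations

This section records two points about the original statement. The proof above depends on neither.

**Sampling Levels.** The original proof divides the variance by $M$, which requires the $M$ copies to be independent, as they are in Section 5.1. The estimator displayed by Monette et al. (2025) can instead be read as reusing one draw of $N$ levels for all $M$ copies. This adds at most $(TR_*L/\zeta)^2/N$ to the variance of $\hat F$. Proposition 2 still applies, and the bound in (9) grows by at most $\frac32$ times this amount. The theorem itself is false under that reading (Appendix B), so the levels must be redrawn.

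**Joint Smoothness.** The objective need not be jointly $\ell$-smooth in the Euclidean norm. Take $T=1$, $N$ even and $\alpha=\xi=1/(2N)$. Use two actions, the first having probability $\frac12+\frac14\sin x$. Let half of the levels pay $1$ only for the first action, and the rest pay $1$ only for the second. Then $\ell$ does not depend on $N$, whereas $\|\partial_x\nabla_y f(0,y)\|=\sqrt N/4$. This is why (b) and (c) use $\|\cdot\|_1$.

## 7 Conclusion

Placing the adversary's squared distance inside the maximum lets each player's update be analysed against a fixed comparator. The convergence theorem then follows by adding the two resulting inequalities and telescoping. No estimate is needed on the motion of the best response or on the smoothness of $\Phi$.

## Appendix A: Proof of Proposition 1

Fix a level, with expected return $J$. Let $g^h=\nabla_x\log\pi_x(a^h\mid o^h)$, taken to be zero after the episode ends, and let $S=\sum_h g^h$. By Assumption 2, $\|g^h\|\le L/\zeta$, and $g^h$ is $(K/\zeta+L^2/\zeta^2)$-Lipschitz in $x$.

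Since $\sum_a\nabla_x\pi_x(a\mid o)=0$, each $g^h$ has mean zero given the past. The $g^h$ are therefore orthogonal, and $\mathbb E\|S\|^2\le TL^2/\zeta^2$.

An episode has density $p=\prod_h\pi_x(a^h\mid o^h)$ with respect to a finite measure that does not depend on $x$, and $\nabla_x p=pS$. By dominated convergence, $J$ is continuously differentiable with $\nabla J=\mathbb E[RS]$. As $|J|\le R_*$ and $y_i\ge\xi$, the function $f$ is bounded and continuously differentiable.

**(a)** Move $x$ along a line with unit direction $v$. The derivative $p'$ is Lipschitz, and $p''=p\,(\langle S,v\rangle^2+\langle S',v\rangle)$ almost everywhere. Integrating against $R$ and using Fubini's theorem shows that $J'$ is Lipschitz with constant at most

$$
R_*\Big(\frac{TL^2}{\zeta^2}+\frac{TK}{\zeta}+\frac{TL^2}{\zeta^2}\Big)\le2\ell .
$$

Up to a constant, $f(\cdot,u)$ is a convex combination of the functions $-J_i$, so (a) follows.

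**(b)** We have $\|\nabla J_i\|\le TR_*L/\zeta\le\ell$. Hence $\|\sum_i(u_i-y_i)\nabla J_i\|\le\ell\|u-y\|_1$.

**(c)** By Taylor's theorem, the middle expression equals $\frac\alpha2\sum_i(u_i-y_i)^2/z_i$ for some $z$ on the segment from $y$ to $u$. Cauchy–Schwarz and $\sum_i z_i=1$ give the lower bound, which is Pinsker's inequality. The upper bound follows from $\alpha/z_i\le\alpha/\xi\le\ell$.

**(d)** Each choice of $\Psi^h$ is obtained from $R$ by subtracting a function of the past, and possibly conditioning on the past and $a^h$. Neither operation changes the expectation against $g^h$. Thus (3) has mean $-\nabla J_i$ on level $\lambda_i$, and mean $F$ when the level is drawn from $y$.

Since $|\Psi^h|\le2R_*$, the vector (3) has norm at most $2TR_*L/\zeta$. Each coordinate of $\hat s$ is unbiased with variance at most $R_*^2$. The total variance at batch size one is therefore at most $4T^2R_*^2L^2/\zeta^2+NR_*^2\le\sigma^2$. Averaging $M$ independent copies divides it by $M$. ∎

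## Appendix B: Why Levels Must Be Redrawn

Suppose that all $M$ copies share one draw of $N$ levels. We show that the original statement then fails, whatever absolute constants are placed in its $\Theta(\cdot)$ and $O(\cdot)$.

Let $N$ be large, $T=\alpha=1$, $s=-J$ and $\Psi^0=R$. Take $\xi=1/N$, so that $y^t$ is always uniform. There are two actions, paying $1$ and $0$. For $x\in\mathbb R^N$, the policy observes its level $\lambda_i$ and takes the paying action with probability

$$
J_i(x)=\frac12+\frac1{12}\Big(\sin x_i+\frac1N\sum_j(\cos x_j-\sin x_j)\Big).
$$

The assumptions hold with $\zeta=\frac14$ and $L=K=R_*=1$. Thus $\ell$ and $\sigma^2$ are $\Theta(N)$, and $\Phi(x)=\text{const}-\frac1{12N}\sum_j\cos x_j$.

Take $\epsilon=N^{-6}$ and $x^0=(\pi/2,\dots,\pi/2)$, which is not $\epsilon$-stationary. The original statement prescribes $\eta_x=\Theta(N^{-3})$, $M=\Theta(N^{14})$ and $O(N^{27})$ iterations.

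Measure distances in the maximum norm. Every $\epsilon$-stationary point lies within $20N^{-5}$ of the lattice $\pi\mathbb Z^N$, and every step has length $O(N^{-3})$. So $x^{t+1}$ can be $\epsilon$-stationary only if $x^t$ is within $O(N^{-3})$ of a lattice point $z$. In that case $|\cos x_j^t|\ge\frac12$ for all $j$.

Condition on such an $x^t$, and let $n_j$ count the draws of level $\lambda_j$. Given the counts, the mean of $x_j^{t+1}$ is $\eta_x n_j\cos(x_j^t)/(12N)$ plus a term independent of them. Distinct count vectors therefore give means that are $\Omega(N^{-4})$ apart. At most one count vector puts the mean within $21N^{-5}$ of $z$, and it has probability at most $N!/N^N=e^{-\Omega(N)}$.

By Hoeffding's inequality, $x^{t+1}$ is within $N^{-5}$ of its conditional mean except with probability $e^{-\Omega(N)}$. A union bound over the $O(N^{27})$ iterations shows that, with probability tending to one as $N\to\infty$, no iterate is $\epsilon$-stationary. ∎
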